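# A Parameterized Approximation Scheme for Influence Maximization in Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the choice of $k$ most influential vertices in the independent cascade model when the network is large and $k$ is small. In directed networks a small budget does not help: under Gap-ETH, no algorithm with running time $g(k)\cdot\mathrm{poly}(n)$ beats the ratio $1-1/e$ by a constant. For undirected networks, Khanna and Lucier showed that the greedy algorithm gains a small constant over $1-1/e$, and that the problem is APX-hard.

We show that undirected networks admit a $(1-\epsilon)$-approximation in randomized time $g(k,\epsilon)\cdot\mathrm{poly}(n)$. The reason is structural. Every undirected network has a list of candidate seeds, whose size depends only on the accuracy, such that any seed in any seed set can be exchanged for a listed one at little loss. The proof combines the Kozma–Nitzan inequality with a new lemma on bond percolation: one can learn with high confidence whether a vertex lies in a large component while learning almost nothing about other connections.

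## 1 Introduction

In the independent cascade model, each edge $e$ of a network is *live* with probability $p_e$, independently of the others. A set $S$ of seeds influences the vertices it reaches along live edges, and $\mathrm{val}(S)$ denotes their expected total weight. Kempe, Kleinberg and Tardos [15] posed the problem of choosing $k$ seeds to maximize $\mathrm{val}(S)$, and showed that the greedy algorithm has ratio $1-1/e$. In directed networks this ratio is optimal, because the problem contains Max $k$-Coverage.

Khanna and Lucier [16] found that undirected networks behave differently. There the greedy ratio is $1-1/e+c$ for a small constant $c>0$, although the problem is still APX-hard.

Their hard instances use a number of seeds proportional to the size of the network, whereas a typical campaign has few seeds and a very large network. In the directed case this distinction is immaterial. Under the Gap Exponential Time Hypothesis (Gap-ETH), no ratio above $1-1/e$ is achievable in time $g(k)\cdot\mathrm{poly}(n)$, or even in time $g(k)\cdot n^{o(k)}$, for any function $g$ [6, 19]. We ask whether a small budget helps *in undirected networks*. To our knowledge, no guarantee better than that of the greedy algorithm was known in time $g(k)\cdot\mathrm{poly}(n)$.

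**Our Results and Techniques.** We give a $(1-\epsilon)$-approximation in randomized time $g(k,\epsilon)\cdot\mathrm{poly}(n)$. It applies to arbitrary graphs and edge probabilities, with vertex weights and a prescribed set of allowed seeds as in [16]. The algorithm computes a *shortlist* of candidates, of size independent of the network, and searches it exhaustively.

Our $g$ is a fourfold exponential in $O(k/\epsilon)$, so the result classifies the problem and is not a practical method. Some superpolynomial dependence on each parameter is unavoidable under standard assumptions. For $k$ this follows from APX-hardness, and for $1/\epsilon$ from a short reduction in Section 7.

Two examples show what has to be ruled out. Take a directed network with one sink of weight $2^{-d}$ for each string in $\{0,1\}^d$. For $i\le d$, a candidate $o_i$ points to the strings whose $i$th bit is 1, and a vertex $\bar o_i$ points to the others. These vertices have weight zero, and all edges are certain. Then $\mathrm{val}(\{\bar o_i,o_i\})=1$, while $\mathrm{val}(\{\bar o_i,o_j\})=3/4$ for $j\ne i$. The candidates all look alike, yet each has a partner for which it is irreplaceable.

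Symmetry of connections does not by itself prevent this. Make the edges undirected, let each string be present only with a tiny probability $\xi$, and multiply its weight by $1/\xi$. As $\xi\to0$ we recover the same influences. A string now acts as an all-or-nothing link among many vertices. The XYZ Lemma of [16] says that independent edges cannot imitate a rare link of this kind among three vertices. We need a prohibition of the same sort for many vertices.

Our argument has three steps.

First, Ramsey's theorem finds, among many candidates, a large set whose pairwise connection probabilities are nearly equal. We want to show that some member $o$ is redundant: its influence overlaps that of every set $T$ about as much as an average member's does, or more.

Second, the Kozma–Nitzan inequality bounds the overlap of $o$ with $T$ from below by the overlaps of a few sampled *relays*. The bound can be tested without knowing $T$. On its own it is too weak. If the candidates are leaves attached to a hub with probability $\theta$, it loses a factor $\theta$, because a relay may itself miss the hub.

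Third, we remove this loss by *probing* each relay. We reveal edges around it until its component is either certainly small or very likely large. A probe may reveal a great many edges, and could in principle distort the whole network. Our main technical result, the Probe Lemma, shows that it does not. As long as the component might still be small, what the probe has found can harm other connections no more than deleting a small component would, and such a deletion is nearly harmless. Connection probabilities are martingales, so if they cannot fall then they cannot rise either.

**Related work.** Schoenebeck and Tao [21] extended the hardness result of [16], and Schoenebeck, Tao and Yu [22] analyzed the greedy algorithm in the undirected linear threshold model. Gladkov [9] proved a three-point inequality of the same form as the XYZ Lemma.

Parameterized approximation schemes for Max $k$-Coverage are known for set systems of bounded frequency [23] or bounded VC-dimension [1, 3], and for biclique-free systems [13]. None of these applies here. Already in a star with edge probabilities $1/2$, the center can be reached from an arbitrary subset of the leaves. Our incremental construction is in the spirit of sunflower kernels and of the progressive algorithms of [7].

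Kozma and Nitzan [17] conjectured their inequality as a route to the absence of critical percolation on $\mathbb Z^d$. It was proved in 2026 [18, 20]; see the expositions [4, 10, 14]. Our Relay Lemma is an approximate version of Jorritsma's Proposition 2 in [14], and it uses the same decomposition along a chain of sets. The device of splitting a spanning tree and applying the BK inequality follows Hutchcroft [12]. A sequence of probes is a localization process in the sense of Chen and Eldan [5].

## 2 Preliminaries

An instance consists of an undirected graph $G(V,E)$, a set $U\subseteq V$ of allowed seeds, a probability function $p:E\to[0,1]$, nonnegative vertex weights $w$, and a budget $k\ge1$. We write $n$ for the size of the input.

A *realization* $H\sim p$ is the random graph of live edges. We write $C_H(v)$ for the vertex set of the component of $v$, and $C_H(T)$ for the union of these sets over $v\in T$. The event $v\to_H T$ means that $C_H(v)$ meets $T$. Set
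$$\mathrm{val}_p(T)=\mathbb E\,w(C_H(T)).$$
We drop the subscripts $H$ and $p$ when they are clear. We write $\mathbb E[Y;\mathcal A]$ for $\mathbb E[Y\mathbf 1_{\mathcal A}]$, and $\operatorname{avg}$ for a uniform average.

Let OPT be a subset of $U$ of size at most $k$ with the largest influence, and let $\mathrm{val}_{\max}=\max_{u\in U}\mathrm{val}(u)$. For a fixed set $T$, the *overlap* of a vertex $v$ with $T$ is
$$\mathrm{ov}_p(v)=\mathbb E[w(C(v));\,v\to T].$$
Thus $\mathrm{ov}(v)\le\mathrm{val}(T)$, and
$$\mathrm{val}(T\cup\{v\})=\mathrm{val}(T)+\mathrm{val}(v)-\mathrm{ov}(v).\tag{1}$$

We use four known facts.

**Fact 1.** Given $C(v)=W$, the edges with no endpoint in $W$ are independent and have their original probabilities.

**Fact 2** (Harris [11], Strassen [24]). A realization conditioned on a decreasing event of positive probability can be coupled with an unconditioned realization that contains it.

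**Fact 3** (BK inequality [2]). For increasing events $\mathcal A$ and $\mathcal B$, let $\mathcal A\circ\mathcal B$ be the event that they are certified by disjoint sets of live edges. Then $\Pr[\mathcal A\circ\mathcal B]\le\Pr[\mathcal A]\Pr[\mathcal B]$.

**Fact 4** (Kozma–Nitzan inequality, weighted form). Suppose $0<p_e<1$ for all $e$. Let $b_1,\dots,b_j$ be distinct vertices, let $B_i=\{b_1,\dots,b_i\}$, and let $v$ be any vertex. There are $c_1,\dots,c_j\ge0$ such that
$$\Pr[v\to B_i]=\sum_h c_h\Pr[b_h\to B_i]\quad\text{for all } i\le j,$$
and such that every nonnegative nondecreasing set function $F$ satisfies
$$\mathbb E\,F(C(v))\ge\sum_h c_h\,\mathbb E\,F(C(b_h)).$$

Fact 4 is trivial if $v\in B_j$. Otherwise it is Theorem 2 of [10] for the list $b_1,\dots,b_j,v$. In the notation there, $c$ is the last row of $\Gamma=I-H^{-1}$, and the equalities follow from $\Gamma H=H-I$. See also Proposition 1 and equations (4) and (23) of [14].

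The algorithm uses $w$ only to estimate influences of feasible sets to within a small multiple of $\mathrm{val}_{\max}$. Sampling does this in time polynomial in $n$ and $w(V)/\mathrm{val}_{\max}$, and this ratio is at most $|V|$ when the weights are equal or $U=V$. For arbitrary weights, write $\mathrm{val}(S)=\sum_j w(j)\Pr[j\to S]$ and apply the fully polynomial randomized approximation scheme for two-terminal reliability [8] to each term.

## 3 Main Result: A Shortlist of Bounded Size

**Theorem 1.** *There is a randomized algorithm that, given an undirected instance and $\epsilon\in(0,1)$, runs in time $g(k,\epsilon)\cdot\mathrm{poly}(n)$ and with probability at least $2/3$ returns $S\subseteq U$ with $|S|\le k$ and $\mathrm{val}(S)\ge(1-\epsilon)\,\mathrm{val}(\mathrm{OPT})$. The function $g$ is a fourfold exponential in $O(k/\epsilon)$.*

Section 3.1 reduces Theorem 1 to a structural statement that does not involve $k$. Section 3.2 defines a test for redundant seeds and states the three lemmas behind it, which are proved in Sections 4, 5 and 6. Section 3.3 completes the proof.

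### 3.1 Reduction to Shortlists

**Definition 1.** A set $P\subseteq U$ is a *$\delta$-shortlist* if for every $o\in U$ and every $T\subseteq V$ there is $u\in P$ with
$$\mathrm{val}(T\cup\{u\})\ge\mathrm{val}(T\cup\{o\})-\delta\,(\mathrm{val}(T)+\mathrm{val}_{\max}).$$

In both examples of the introduction, a $1/5$-shortlist must contain all $d$ candidates.

**Theorem 2.** *For every $\delta\in(0,1)$, every undirected instance has a $\delta$-shortlist of size at most $g_0(\delta)$, where $g_0$ is a fourfold exponential in $O(1/\delta)$. One can be found with probability at least $9/10$ in time $g_0(\delta)\cdot\mathrm{poly}(n)$.*

*Proof of Theorem 1.* Compute a $\delta$-shortlist $P$ for $\delta=\epsilon/(4k)$. Exchange the members of OPT for members of $P$ one at a time, taking $T$ to be the other current seeds. Both $\mathrm{val}(T)$ and $\mathrm{val}_{\max}$ are at most $\mathrm{val}(\mathrm{OPT})$, so each exchange loses at most $2\delta\,\mathrm{val}(\mathrm{OPT})$. Hence some subset of $P$ of size at most $k$ has influence at least $(1-\epsilon/2)\mathrm{val}(\mathrm{OPT})$. Estimate the influence of every such subset to within $\epsilon\,\mathrm{val}_{\max}/4$, and return the best. □

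### 3.2 A Test for Redundant Seeds

Let $L=\lceil 11/\delta\rceil$ and $\eta=1/L$. Define
$$\beta_\ell=L^{-32^\ell}\ \ (0\le\ell\le L),\qquad m_\ell=L^2/\beta_{\ell-1}\ \ (1\le\ell\le L),\qquad N=L^{m_L}.$$

Fix a set $X\subseteq U$ of size $N$ and a *scale* $\ell\in\{1,\dots,L\}$. Abbreviate $\alpha=\beta_{\ell-1}$, $\beta=\beta_\ell=\alpha^{32}$ and $m=m_\ell$. Note that $\alpha\le\eta$ and that $\beta N$ is a positive integer. For $W\subseteq V$ let $x(W)=|W\cap X|/N$, and call $W$ *small* if $x(W)<\beta$.

Small components contribute little to the average overlap. For every probability function,
$$\operatorname*{avg}_{u\in X}\mathbb E[w(C(u));\,u\to T,\ C(u)\text{ small}]
=\mathbb E\sum_{\substack{C\text{ small}\\ C\cap T\ne\emptyset}}x(C)\,w(C)\le\beta\,\mathrm{val}(T),\tag{2}$$
where the sum is over components.

A *probe* of a vertex $a$ modifies a probability function $r$ by repeating the following steps.

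1. Let $K$ consist of $a$ and the vertices joined to $a$ by paths of probability-one edges. If every edge leaving $K$ has probability zero, stop. The probe *fails* if $K$ is small, and *succeeds* otherwise.
2. Take the first edge $e$ leaving $K$ with $0<r_e<1$, in a fixed order. Let $\sigma(z)$ be the probability that $C(a)$ is small when $r_e$ is replaced by $z$. This function is affine and nonincreasing. Using fresh random bits, obtain an affine estimate $\hat\sigma$ with $|\hat\sigma-\sigma|\le\eta$ on $[0,1]$.
3. If $\hat\sigma(r_e)\le2\eta$, stop with success.
4. Let $z$ be the largest number in $[r_e,1]$ with $\hat\sigma(z)\ge2\eta$. Replace $r_e$ by $z$ with probability $r_e/z$, and by $0$ otherwise. If the new value lies strictly between 0 and 1, stop with success.

The analysis holds for any fixed rule producing the estimates in step 2, for example $\hat\sigma=\sigma$. Appendix A gives an efficient rule. Every iteration that does not stop sets an edge to 0 or 1, so the probe terminates.

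**Lemma 1.** *Let $r'$ be the result of probing $a$, starting from $r$.*

*(a) A realization drawn from the random function $r'$ has the same overall law as one drawn from $r$.*

*(b) Every edge on which $r'$ and $r$ differ has an endpoint in $C(a)$, almost surely under $r'$.*

*(c) $\Pr_{r'}[C(a)\text{ is small}]$ is at most $3\eta$ after a success, and equals 1 after a failure.*

*(d) If $r'\ne r$, then $\Pr_{r'}[C(a)\text{ is small}]\ge\eta$.*

*Proof.* Step 4 preserves the mean of $r_e$, and the probability of each realization is affine in $r_e$. This gives (a). A changed edge has an endpoint in $K$, and $K$ only grows, which gives (b).

Part (c) is clear for a stop in step 1 or 3. At a stop in step 4 the new value is $z<1$, so $\hat\sigma(z)=2\eta$ and $\sigma(z)\le3\eta$. For (d), after every change the probability that $C(a)$ is small is $\sigma(0)$ or $\sigma(z)$, and $\sigma(0)\ge\sigma(z)\ge\eta$. □

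A *run* $\mathcal R$ draws $a_1,\dots,a_m$ independently and uniformly from $X$ and probes them in turn. Starting from $p_0=p$, it produces probability functions $p_1,\dots,p_m$, and we put $q=p_m$. Let $I$ be the set of indices whose probes succeed, and call $A=\{a_i:i\in I\}$ the set of *relays*.

**Definition 2.** The *deficit* of a vertex $o$ in a run is
$$\mathrm{def}(o)=\max_{B\subseteq A}\Big(\frac1m\sum_{i\in I}\Pr\nolimits_q[a_i\to B]-\Pr\nolimits_q[o\to B]\Big).$$
Its expectation over the run is denoted $\Delta_{X,\ell}(o)$.

The deficit lies in $[0,1]$, since $B$ may be empty. It does not involve $T$ or $w$. Nevertheless it controls the overlap of $o$ with every set in the probed network.

**Lemma 2 (Relay Lemma).** *For every run, every vertex $o$ and every $T\subseteq V$,*
$$\frac1m\sum_{i\in I}\mathrm{ov}_q(a_i)\le\mathrm{ov}_q(o)+\mathrm{def}(o)\cdot\mathrm{val}_q(T).$$

The next lemma says that the probed network is close to the original one. Write $\overline{\mathrm{val}}=\operatorname{avg}_{u\in X}\mathrm{val}(u)$.

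**Lemma 3 (Probe Lemma).** *One can define realizations $H$ and $H^*$ jointly with the run so that, given $\mathcal R$, we have $H\sim p$ and $H^*\sim q$, and so that for every nonnegative weight function $w$ and every $T\subseteq V$,*
$$\mathbb E\,w\big(C_H(T)\,\triangle\,C_{H^*}(T)\big)\le\frac{\alpha\eta}{2}\big(\mathrm{val}(T)+\overline{\mathrm{val}}\big).$$

Lemma 1(a), applied for each fixed sequence $a_1,\dots,a_m$, shows that
$$H^*\text{ has overall law }p\text{ and is independent of }(a_1,\dots,a_m).\tag{3}$$

Together these lemmas show that the test is sound.

**Lemma 4.** *For every vertex $o$ and every $T\subseteq V$,*
$$\operatorname*{avg}_{u\in X}\mathrm{ov}(u)\le\mathrm{ov}(o)+(\Delta_{X,\ell}(o)+\eta)\,\mathrm{val}(T)+\eta\,\mathrm{val}_{\max}.$$

*Proof.* By (3), the left side equals $\mathbb E\,\frac1m\sum_{i=1}^m\mathrm{ov}_q(a_i)$. Probes never change an edge of probability 0 or 1. So if probe $i$ fails, then $C_{H^*}(a_i)$ is small. By (2) and (3), the failed probes contribute at most $\beta\,\mathrm{val}(T)$.

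By the Relay Lemma, the successful probes contribute at most $\mathrm{ov}(o)+\mathbb E[\mathrm{def}(o)\,\mathrm{val}_q(T)]$. Since $0\le\mathrm{def}(o)\le1$,
$$\mathbb E[\mathrm{def}(o)\,\mathrm{val}_q(T)]\le\Delta_{X,\ell}(o)\,\mathrm{val}(T)+\mathbb E\,|\mathrm{val}_q(T)-\mathrm{val}(T)|.$$
The Probe Lemma bounds the last term by $\frac\eta2(\mathrm{val}(T)+\mathrm{val}_{\max})$. Finally, $\beta\le\eta/2$. □

The last lemma says that among many candidates that look alike, one passes the test.

**Lemma 5 (Sunflower Lemma).** *Let $X$ and $X'$ be disjoint subsets of $U$ of size $N$. Suppose there is $t\in[0,1]$ with $|\Pr[v\to v']-t|\le1/N$ for all distinct $v,v'\in X\cup X'$. Then $\Delta_{X,\ell}(o)\le8\eta$ for some scale $\ell$ and some $o\in X'$.*

### 3.3 Proving Theorem 2

Estimate each $\mathrm{val}(u)$ to within $\eta\,\mathrm{val}_{\max}/2$, and scan $U$ in decreasing order of the estimates, starting with $P=\emptyset$. On reaching a vertex $o$, estimate $\Delta_{X,\ell}(o)$ to within $\eta$ for every $N$-element set $X\subseteq P$ and every scale $\ell$. Discard $o$ if some estimate is at most $9\eta$. Otherwise add $o$ to $P$.

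Appendix A checks that the estimates can be obtained in the stated time. Assume that they are all accurate.

*The set $P$ is a shortlist.* If $o\in P$, take $u=o$. If $o$ was discarded, then $\Delta_{X,\ell}(o)\le10\eta$ for some $\ell$ and some set $X\subseteq P$ of earlier vertices. Each $u\in X$ has $\mathrm{val}(u)\ge\mathrm{val}(o)-\eta\,\mathrm{val}_{\max}$. By (1) and Lemma 4, for every $T$,
$$\operatorname*{avg}_{u\in X}\mathrm{val}(T\cup\{u\})\ge\mathrm{val}(T\cup\{o\})-11\eta\,\mathrm{val}(T)-2\eta\,\mathrm{val}_{\max}.$$
Since $11\eta\le\delta$, some $u\in X$ satisfies Definition 1.

*The set $P$ is bounded.* Divide $[0,1]$ into $N$ equal intervals, and color each pair in $P$ by the interval containing its connection probability. If $|P|\ge N^{2N^2}$, Ramsey's theorem gives a monochromatic set of size $2N$. Let $X$ be its first $N$ vertices in scanning order, and let $X'$ be the rest. By the Sunflower Lemma, some $o\in X'$ has $\Delta_{X,\ell}(o)\le8\eta$ for some $\ell$. That vertex would have been discarded, a contradiction.

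Hence $|P|<N^{2N^2}$. As $m_L$ is doubly exponential in $O(L)$, this bound is a fourfold exponential. □

## 4 Proof of the Relay Lemma

We express the overlap of each relay as a nonnegative combination of its connection probabilities to a chain of subsets of $A$. We then show that the same combination is a lower bound at every other vertex.

Fix $I$ and the vertices $a_i$. The lemma is trivial if $A$ is empty. Both sides are continuous in $q$, so we may assume $0<q_e<1$ for all $e$. All probabilities in this section refer to $q$.

Start with $B_0=\emptyset$ and $\phi_0=\mathrm{ov}_q$, and write $\pi_j(v)=\Pr[v\to B_j]$. For $j=1,\dots,|A|$, let
$$\rho_j=\max_{v\in A\setminus B_{j-1}}\frac{\phi_{j-1}(v)}{1-\pi_{j-1}(v)}.$$
Let $b_j$ attain the maximum, and put
$$B_j=B_{j-1}\cup\{b_j\},\qquad \phi_j=\phi_{j-1}-\rho_j(\pi_j-\pi_{j-1}).$$

By induction $\phi_j$ vanishes on $B_j$. Also $\phi_0-\phi_j$ is a linear combination of $\pi_1,\dots,\pi_j$. Apply Fact 4 with $F(C)=w(C)\,\mathbf 1[C\cap T\ne\emptyset]$. For every vertex $v$ it gives
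$$\phi_j(v)\ge\sum_{h\le j}c_h\,\phi_j(b_h)=0.$$
In particular every $\rho_j$ is nonnegative. Moreover, for $v\in A\setminus B_j$,
$$\phi_j(v)\le\rho_j(1-\pi_{j-1}(v))-\rho_j(\pi_j(v)-\pi_{j-1}(v))=\rho_j(1-\pi_j(v)),$$
so $\rho_{j+1}\le\rho_j$.

Set $\rho_{|A|+1}=0$ and $\lambda_j=\rho_j-\rho_{j+1}\ge0$. Summation by parts gives $\phi_0-\phi_{|A|}=\sum_j\lambda_j\pi_j$. Therefore
$$\mathrm{ov}_q(v)\ge\sum_j\lambda_j\pi_j(v)\quad\text{for all }v,\text{ with equality for }v\in A.$$
It follows that
$$\frac1m\sum_{i\in I}\mathrm{ov}_q(a_i)-\mathrm{ov}_q(o)\le\sum_j\lambda_j\Big(\frac1m\sum_{i\in I}\pi_j(a_i)-\pi_j(o)\Big)\le\mathrm{def}(o)\sum_j\lambda_j.$$
Finally, $\sum_j\lambda_j=\rho_1=\max_{v\in A}\mathrm{ov}_q(v)\le\mathrm{val}_q(T)$. □

## 5 Proof of the Probe Lemma

**Notation and Observations.** Let $r$ be any probability function. In Claims 1–4, probabilities and influences refer to $r$. Let $M$ be the fraction of $X$ lying in components that are not small. Put $\theta=\mathbb E M$ and $\gamma=\beta^{1/4}$.

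The following elementary claim is proved in Appendix A. It is where we use that an edge has only two endpoints.

**Claim 1.** *Let $C$ be a component that is not small. A spanning tree of $C$ is a union of edge-disjoint subtrees, called pieces, with the following property. Each vertex of $C\cap X$ can be assigned to one piece containing it so that every piece is assigned between $\beta N$ and $3\beta N$ vertices.*

**Proof Overview.** We show that $M$ is concentrated, and then that it is nearly uncorrelated with the weight influenced by $T$. The second statement needs its own argument, because that weight may come from very rare events. We deduce that deleting a typical small component does little damage. Finally we use this deletion to couple the networks before and after a probe.

**Technical Probabilistic Bounds.**

**Claim 2.** $\mathrm{Var}(M)\le3\beta$.

*Proof.* For $u\in X$, let $\mathcal L_u$ be the increasing event that $C(u)$ is not small. Split every component that is not small as in Claim 1. If $u$ and $u'$ are assigned to different pieces, those pieces certify $\mathcal L_u\circ\mathcal L_{u'}$. At most $3\beta N^2$ ordered pairs are assigned to a common piece. Hence
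$$N^2M^2\le\sum_{u,u'\in X}\mathbf 1[\mathcal L_u\circ\mathcal L_{u'}]+3\beta N^2.$$
The BK inequality gives $\mathbb E M^2\le\theta^2+3\beta$. □

**Claim 3.** $\mathrm{Cov}\big(w(C(T)),M\big)\le5\gamma\,\mathrm{val}(T)+3\gamma\,\overline{\mathrm{val}}$.

*Proof.* Fix a vertex $j$, and let $\mathcal B$ be the event $x(C(j))\ge\gamma$.

Suppose that $C(j)=W$ with $x(W)<\gamma$. This determines whether $j\to T$. By Fact 1, the rest of the realization is drawn from the network with $W$ deleted, so the conditional mean of $M$ is at most $\gamma+\theta$. On $\mathcal B$ we use the bound $M-\theta\le5\gamma+\mathbf 1[M\ge\theta+5\gamma]$. Together these give
$$\mathbb E[M-\theta;\,j\to T]\le5\gamma\Pr[j\to T]+\Pr[\mathcal B,\ M\ge\theta+5\gamma].$$

Suppose that the last event occurs, and split the components as in Claim 1. The component $C(j)$ is among those split, because $\gamma\ge\beta$. Start with a piece containing $j$, and add pieces one at a time, keeping their union connected, until at least $\gamma N$ vertices are assigned to the chosen pieces. These pieces certify $\mathcal B$. They are assigned at most $(\gamma+3\beta)N\le4\gamma N$ vertices, so the remaining pieces certify $M\ge\theta+\gamma$.

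By the BK inequality, Chebyshev's inequality with Claim 2, and Markov's inequality,
$$\Pr[\mathcal B,\ M\ge\theta+5\gamma]\le\Pr[\mathcal B]\cdot\frac{3\beta}{\gamma^2}=3\gamma^2\Pr[\mathcal B]\le3\gamma\,\mathbb E\,x(C(j)).$$
Multiply by $w(j)$ and sum over $j$. Since connection is symmetric, $\sum_j w(j)\,\mathbb E\,x(C(j))=\overline{\mathrm{val}}$. □

For $W\subseteq V$, define the *damage* $d(W)\ge0$ to be $\mathrm{val}_r(T)$ minus the influence of $T\setminus W$ in the network with $W$ deleted.

**Claim 4.** $\operatorname{avg}_{a\in X}\mathbb E[d(C(a));\,C(a)\text{ small}]\le6\gamma\,(\mathrm{val}(T)+\overline{\mathrm{val}})$.

*Proof.* By Fact 1, $d(W)=\mathrm{val}(T)-\mathbb E[w(C(T)\setminus W)\mid C(a)=W]$. The fraction of $a\in X$ whose component is small is $1-M$. So the left side of the claim equals
$$(1-\theta)\,\mathrm{val}(T)-\mathbb E[(1-M)\,w(C(T))]+\operatorname*{avg}_{a\in X}\mathbb E[w(C(T)\cap C(a));\,C(a)\text{ small}].$$
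The first two terms together equal the covariance in Claim 3. By (2), the third is at most $\beta\,\mathrm{val}(T)\le\gamma\,\mathrm{val}(T)$. □

*Proof of Lemma 3.* We first treat one probe, which turns $r$ into $r'$ at a uniformly random $a\in X$. Given $(r,a,r')$, we couple realizations $J\sim r$ and $J'\sim r'$, and identify a set $Y\subseteq C_J(T)\cap C_{J'}(T)$.

If $r'=r$, take $J=J'$ and $Y=C_J(T)$.

Otherwise, by Lemma 1(d), the decreasing event that $C(a)$ is small has probability at least $\eta$ under $r'$. Use Fact 2 to draw $J''\subseteq J'$, where $J'\sim r'$ and $J''$ is drawn from $r'$ conditioned on this event. Let $W=C_{J''}(a)$. By Fact 1 and Lemma 1(b), given $W$, the edges of $J''$ with no endpoint in $W$ are independent with probabilities $r$. Let $J$ agree with $J''$ on those edges, and draw its other edges afresh according to $r$. Then $J\sim r$. The set $Y=C_{J''}(T)\setminus W$ lies in both $C_J(T)$ and $C_{J'}(T)$, and its expected weight given $W$ is $\mathrm{val}_r(T)-d(W)$.

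In both cases the coupling does not depend on $w$ or $T$, and
$$\mathbb E[w(Y)\mid a,r']\ge\mathrm{val}_r(T)-\frac1\eta\,\mathbb E_{r'}[d(C(a));\,C(a)\text{ small}].$$
By Lemma 1(a), averaging over $r'$ turns $\mathbb E_{r'}$ into $\mathbb E_r$. It also shows that $w(C_{J'}(T))$ has mean $\mathrm{val}_r(T)$, as does $w(C_J(T))$. Averaging over $a$ and applying Claim 4, we get
$$\mathbb E\,w\big(C_J(T)\,\triangle\,C_{J'}(T)\big)\le2\,\mathrm{val}_r(T)-2\,\mathbb E\,w(Y)\le\frac{12\gamma}{\eta}\big(\mathrm{val}_r(T)+\overline{\mathrm{val}}_r\big).\tag{4}$$

Now fix the whole run. Draw $H_0\sim p$. For $i=1,\dots,m$, draw $H_i$ from the conditional law of $J'$ given $J=H_{i-1}$, in the coupling for $(p_{i-1},a_i,p_i)$. Then $H_i\sim p_i$ given $\mathcal R$. Set $H=H_0$ and $H^*=H_m$.

The vertex $a_i$ is uniform and independent of $p_{i-1}$, so (4) applies at each step. Influences under $p_{i-1}$ average to influences under $p$. The triangle inequality therefore gives the lemma with coefficient
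$$\frac{12\gamma m}{\eta}=12L^3\alpha^7\le\frac{\alpha\eta}{2},$$
where we used $\alpha\le1/L$ and $L\ge11$. □

## 6 Proof of the Sunflower Lemma

The intervals $[\beta_\ell,\beta_{\ell-1})$ for $\ell=1,\dots,L$ are disjoint. We can therefore fix a scale with
$$\operatorname*{avg}_{u\in X}\Pr[\beta\le x(C(u))<\alpha]\le\eta.\tag{5}$$
Let $\mathcal R$, $H$ and $H^*$ be as in the Probe Lemma. Call a component $C$ of $H^*$ a *giant* if $x(C)\ge\alpha$. There are at most $1/\alpha$ giants. For $B\subseteq A$, let $\mathcal G_B$ be the set of giants that meet $B$.

We compare the relays with $X$, then pass from $H^*$ to $H$, and finally compare $X$ with $X'$. The first two errors do not depend on $B$, so only the third needs a union bound.

**From the relays to $X$.** Let $y(C)$ be the fraction of indices $i\le m$ with $a_i\in C$. For every $B\subseteq A$,
$$\frac1m\sum_{i\in I}\mathbf 1[a_i\to_{H^*}B]\le\sum_{C\in\mathcal G_B}x(C)+\mathrm{err}_0,\tag{6}$$
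where
$$\mathrm{err}_0=\sum_{C\text{ giant}}|y(C)-x(C)|+\frac1m\big|\{i\in I:a_i\text{ lies in no giant}\}\big|.$$

By (3), given $H^*$, the mean of $|y(C)-x(C)|$ is at most $\sqrt{x(C)/m}$. For a giant this is at most $x(C)/\sqrt{\alpha m}=\eta\,x(C)$. So the first term of $\mathrm{err}_0$ has mean at most $\eta$.

Given the first $i$ probes, $H^*$ has law $p_i$. By Lemma 1(c), the probability that $i\in I$ and $C_{H^*}(a_i)$ is small is at most $3\eta$. By (3) and (5), the probability that $C_{H^*}(a_i)$ is neither small nor a giant is at most $\eta$. Hence $\mathbb E\,\mathrm{err}_0\le5\eta$.

**From $H^*$ to $H$.** For each giant $C$, choose $u_C$ uniformly from $C\cap X$. For a vertex $v$, let
$$\mathrm{err}(v)=\sum_{C\text{ giant}}\big|\mathbf 1[v\in C]-\mathbf 1[v\to_H u_C]\big|.$$
This counts the chosen vertices in $C_H(v)\,\triangle\,C_{H^*}(v)$. Each vertex of $X$ is chosen with probability at most $1/(\alpha N)$. Apply the Probe Lemma with $T=\{v\}$ and the weight function $x$, for which all influences are at most 1. We obtain
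$$\mathbb E\,\mathrm{err}(v)\le\frac1\alpha\,\mathbb E\,x\big(C_H(v)\,\triangle\,C_{H^*}(v)\big)\le\eta.$$

Define
$$\psi_B(v)=\mathbb E\Big[\sum_{C\in\mathcal G_B}\mathbf 1[v\to_H u_C]\ \Big|\ \mathcal R\Big].$$
We have $x(C)=\operatorname{avg}_{u\in X}\mathbf 1[u\in C]$ and $\mathbf 1[o\to_{H^*}B]\ge\sum_{C\in\mathcal G_B}\mathbf 1[o\in C]$. Taking conditional expectations in (6) therefore gives
$$\mathrm{def}(o)\le\mathbb E\Big[\mathrm{err}_0+\operatorname*{avg}_{u\in X}\mathrm{err}(u)+\mathrm{err}(o)\ \Big|\ \mathcal R\Big]+\sum_{B\subseteq A}\Big|\operatorname*{avg}_{u\in X}\psi_B(u)-\psi_B(o)\Big|.\tag{7}$$
The first term on the right has mean at most $7\eta$.

**From $X$ to $X'$.** Fix $\mathcal R$ and $B$, and let $Z=X\cup X'$. Let $\bar\psi$ be the average of $\psi_B$ on $Z$. Let $s(v)$ be the sign of $\psi_B(v)-\bar\psi$, and let $\bar s$ be its average on $Z$. Put $h(v)=(s(v)-\bar s)/(2N)$ on $Z$ and $h=0$ elsewhere, and extend $h$ additively to sets. Then $\sum_v h(v)=0$ and $|h(v)|\le1/N$.

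With $D$ ranging over the components of $H$,
$$\operatorname*{avg}_{v\in Z}|\psi_B(v)-\bar\psi|=\sum_v h(v)\psi_B(v)=\mathbb E\Big[\sum_{C\in\mathcal G_B}h(C_H(u_C))\ \Big|\ \mathcal R\Big]\le\frac1\alpha\,\mathbb E\Big[\sum_D h(D)^2\ \Big|\ \mathcal R\Big]^{1/2}.$$
Here we used that there are at most $1/\alpha$ giants, followed by Jensen's inequality.

Given $\mathcal R$, the function $h$ is fixed and $H\sim p$. Since $h$ sums to zero,
$$\mathbb E\Big[\sum_D h(D)^2\ \Big|\ \mathcal R\Big]=\sum_{v,v'\in Z}h(v)h(v')\big(\Pr[v\to v']-t\big)\le\frac4N+\frac2N,$$
where the two terms bound the off-diagonal and diagonal parts. By the triangle inequality,
$$\operatorname*{avg}_{o\in X'}\Big|\operatorname*{avg}_{u\in X}\psi_B(u)-\psi_B(o)\Big|\le2\operatorname*{avg}_{v\in Z}|\psi_B(v)-\bar\psi|\le\frac2\alpha\sqrt{6/N}.$$

There are at most $2^m$ sets $B$. Since $N\ge10^m$, $1/(\alpha\eta)\le m$ and $m\ge1000$, we have $2^{m+1}\alpha^{-1}\sqrt{6/N}\le\eta$. Averaging (7) over the run and over $o\in X'$ now gives $\operatorname{avg}_{o\in X'}\Delta_{X,\ell}(o)\le8\eta$. □

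## 7 W[1]-Hardness of Undirected Influence Maximization

By the APX-hardness proved in [16], the factor $g(k,\epsilon)$ cannot be polynomial in $k$ for every fixed $\epsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For completeness we give the simple reduction that excludes a polynomial dependence on $1/\epsilon$.

**Theorem 3.** *Undirected influence maximization is W[1]-hard with parameter $k$, even with unit weights, $U=V$ and equal edge probabilities. It has no $(1-\epsilon)$-approximation in time $g(k)\cdot\mathrm{poly}(n,1/\epsilon)$ unless Independent Set has a randomized fixed-parameter algorithm.*

*Proof.* Given an Independent Set instance with $d\ge2$ vertices, attach leaves until every original vertex has degree $d$. A set of at most $k$ vertices then has at most $kd$ outgoing edges. Equality holds exactly for independent sets of $k$ original vertices.

Let the new graph have $\nu$ vertices and $\mu$ edges, and give every edge probability $p=1/(8\nu\mu^2)$. By monotonicity we may consider only seed sets $S$ of size $k$. Realizations with exactly one live edge contribute $p(1-p)^{\mu-1}\ge p/2$ to $\mathrm{val}(S)-k$ for each edge leaving $S$. Realizations with two or more live edges contribute between 0 and $\nu\mu^2p^2=p/8$.

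A set that does not maximize the number of outgoing edges is therefore more than $p/4$ below the optimum, which is at most $\nu$. An approximation with $\epsilon=p/(4\nu)$ must maximize that number, and so decides the instance. □

We do not know whether shortlists of size polynomial in $1/\delta$ exist. If they can be found efficiently, then $g(k,\epsilon)$ drops to $(k/\epsilon)^{O(k)}$.

## A Omitted Proofs

**Proof of Claim 1.** Let $s=\beta N$. Root the spanning tree and mark the vertices of $X$ in it. There are at least $s$ marks. While at least $3s$ marks remain, do the following.

Take a deepest vertex $v$ whose subtree has at least $s$ marks. Each child subtree of $v$ has fewer than $s$. Starting from $v$ alone, add child subtrees, with their edges to $v$, until at least $s$ marks are collected. At most $2s$ are then collected. Make this tree a piece and assign its marked vertices to it. Delete the piece from the tree, except for $v$, which stays and is now unmarked.

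Each round removes at least one mark and leaves at least $s$. When fewer than $3s$ remain, the remaining tree is the last piece. □

**The estimates in Theorem 2.** Let $R$ be a sample size. To obtain $\hat\sigma$, estimate $\sigma(0)$ and $\sigma(1)$ from $R$ fresh realizations each and interpolate. For the analysis, define the rule in step 2 to be this estimator conditioned on both errors being at most $\eta$. This is a valid rule, and it determines the quantities $\Delta_{X,\ell}(o)$. The algorithm uses the unconditioned estimator. By Hoeffding's inequality, the two can be coupled to agree except with probability $4\exp(-2R\eta^2)$ per call. The values $z$ in step 4 are ratios of integers of size $O(LR)$.

To estimate $\Delta_{X,\ell}(o)$, simulate $R$ runs. In each run, use $R$ realizations of $q$ to estimate every difference in Definition 2 to within $\eta/2$. There are at most $2^m$ differences, and each is the mean of a variable in $[-1,1]$. Average the resulting maxima over the runs. If the average of the true deficits is also within $\eta/2$ of its mean, the total error is at most $\eta$. Each of these requirements fails with probability at most $2\exp(-R\eta^2/8)$.

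The algorithm aborts if $|P|$ reaches $N^{2N^2}$, which cannot happen when all estimates are accurate. It therefore considers at most $|U|\cdot L\cdot N^{2N^3}$ triples $(o,\ell,X)$, and a run makes at most $m|E|$ calls for $\hat\sigma$. By a union bound, $R=N^{O(1)}\log n$ makes all estimates accurate with probability at least $19/20$. We allow failure probability $1/20$ for the initial influence estimates. The total time is $N^{O(N^3)}\cdot\mathrm{poly}(n)$, and the first factor is a fourfold exponential in $O(1/\delta)$. □
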